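# A short proof of the oracle property for the growth curve model with group SCAD penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Xin and You established an oracle property for the growth curve model with SCAD penalties on the rows, columns and entries of the coefficient matrix. We derive it from one observation: near the oracle least squares estimator, the penalized criterion is strictly increasing along every ray from that estimator. This gives existence, local uniqueness, sparsity and an explicit formula for the local minimizer at once, for both the ordinary and the weighted criterion, without differentiating the penalty. The dimensions are fixed, the errors have finite variance, and the tuning parameters tend to zero, the entrywise ones more slowly than $n^{-1/2}$. The design conditions are those of the original proof, including two that it uses tacitly: a bounded normalized Gram matrix and no dominant observation. We show that neither can be omitted.

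## 1. Introduction

The growth curve model of Potthoff and Roy [11] describes $p$ repeated measurements on each of $n$ individuals by

$$Y=X\Theta Z^\tau+\varepsilon. \tag{1.1}$$

Here $X$ is a nonrandom $n\times m$ design matrix, $Z$ is a $p\times q$ profile matrix, $\Theta\neq0$ is an unknown $m\times q$ matrix, and $\tau$ denotes transposition. The rows $\varepsilon_1^\tau,\dots,\varepsilon_n^\tau$ of $\varepsilon$ are independent draws from a fixed distribution with mean zero and covariance matrix $\Sigma$. The quantities $m,p,q,Z,\Theta$ stay fixed as $n\to\infty$.

A zero row of $\Theta$ removes an explanatory variable, and a zero column removes a term of the profile. Hu, Xin and You [5] therefore penalize rows, columns and entries together, using the SCAD penalty of Fan and Li [1] and its group version [14]. Their main result is the oracle property [5, Theorems 2.2 and 4.2]: a root-$n$ consistent local minimizer finds the zeros of $\Theta$, and estimates the other entries as well as if the zeros were known. The proof follows [1] and has three stages. A comparison on a small sphere produces a local minimizer, the signs of partial derivatives give sparsity, and a Taylor expansion of the stationarity equations gives normality.

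A shorter known route starts from the oracle estimator, that is, least squares on the true support. Kim, Choi and Oh [8] check that it satisfies sufficient conditions for a local minimum; see also Fan and Lv [2] and, for a recent version in fixed dimension, Shin and Park [12, Theorem 1]. This exhibits one good local minimizer, but a further argument is needed to identify a given root-$n$ consistent local minimizer with it. Uniqueness results such as those in [4,6,9,10] use curvature conditions that involve the inactive variables, and no such condition is assumed in [5].

The closest work is that of Fan, Xue and Zou [3, Theorems 1 and 2]. For entrywise penalties, they show that the local linear approximation algorithm, started near the truth, reaches the oracle estimator and stays there. To obtain the present theorem in that way, one would extend their convex surrogate to overlapping groups, show that local minimizers are fixed points of the algorithm, and show that the oracle fixed point is a local minimizer.

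Our contribution is to replace these steps by a single identity, (A.2). The comparison with the oracle estimator, and the two inequalities (A.1) under which we make it, come from [3,8]. We observe that under these inequalities the criterion, restricted to a short ray from the oracle estimator, has the form

$$As+Bs^2+(\text{a nondecreasing function of }s),\qquad A,B\ge0,\quad A+B>0.$$

It is therefore strictly increasing in the ray parameter $s$. As in the textbook argument for convex functions, the center is then a local minimizer and no other nearby point is. No nonsmooth optimality conditions, surrogate problem or separate uniqueness argument are needed, and the overlap of the groups plays no role. What remains is the central limit theorem for least squares.

Section 2 states the assumptions and the oracle property. Section 3 treats the error covariance matrix, and Section 4 the weighted criterion. Section 5 gives two examples concerning the design conditions, and Section 6 concludes. The proofs are in the Appendix and use no result of [5].

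## 2. Oracle property of least squares with group SCAD penalty

Let $S=\{(i,j):\theta_{ij}\ne0\}$ and $d_0=|S|$. As in [5], $S$ lies in the upper left $m_0\times q_0$ block of $\Theta$. Let $X_1$ consist of the first $m_0$ columns of $X$, and $Z_1$ of the first $q_0$ columns of $Z$. Write $x_1^\tau,\dots,x_n^\tau$ for the rows of $X_1$.

The operator $\operatorname{vec}$ stacks rows, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For an $m\times q$ matrix $T=(t_{ij})$, let $T_S$ be the subvector of $\operatorname{vec}(T)$ indexed by $S$. Thus $\Theta_S$ is the vector $\beta_{10}$ of [5]. The subscript $SS$ denotes the corresponding principal submatrix.

For fixed $a>2$ and $\zeta\ge0$, the SCAD penalty is

$$\mathrm{pe}_\zeta(t)=\begin{cases}\zeta t,&0\le t\le\zeta,\\ (2a\zeta t-t^2-\zeta^2)/\{2(a-1)\},&\zeta<t\le a\zeta,\\ (a+1)\zeta^2/2,&t>a\zeta.\end{cases}$$

The proof of the oracle property uses only that $\mathrm{pe}_\zeta$ is nondecreasing, equals $\zeta t$ on $[0,\zeta]$, and is constant on $[a\zeta,\infty)$.

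For a symmetric positive definite $p\times p$ matrix $W$, define

$$Q_W(T)=\tfrac12\operatorname{tr}\{(Y-XTZ^\tau)W(Y-XTZ^\tau)^\tau\},$$

$$P(T)=\sum_{i=1}^m\mathrm{pe}_{\kappa_i}(\|T_{i\cdot}\|)+\sum_{j=1}^q\mathrm{pe}_{\varsigma_j}(\|T_{\cdot j}\|)+\sum_{i=1}^m\sum_{j=1}^q\mathrm{pe}_{\lambda_{ij}}(|t_{ij}|),$$

where $T_{i\cdot}$ and $T_{\cdot j}$ are the rows and columns of $T$. The penalized criterion is

$$\mathcal L_W(T)=Q_W(T)+nP(T). \tag{2.1}$$

The *oracle estimator* $\Theta^\circ_W$ minimizes $Q_W$ over the matrices that vanish off $S$. A *root-$n$ consistent local minimizer* is an estimator $\hat\Theta$ that is a local minimizer of the criterion with probability tending to one and satisfies $\|\hat\Theta-\Theta\|=O_p(n^{-1/2})$.

**Assumption A.**

(a) $n^{-1}X_1^\tau X_1\to R_{11}>0$ and $Z_1^\tau Z_1>0$.

(b) $n^{-1}X^\tau X=O(1)$.

(c) $h_n:=n^{-1/2}\max_{k\le n}\|x_k\|\to0$.

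Part (a) is Assumption A of [5]. Part (b) is not listed there, but is invoked in the proofs of Lemma A.1 and Theorem 2.1 of that paper. Part (c) underlies the central limit theorem quoted in its proof of Theorem 2.2. It follows from (a) whenever the $x_k$ are the first $n$ terms of one sequence, because convergence of $n^{-1}\sum_{k\le n}\|x_k\|^2$ forces $\|x_n\|^2/n\to0$. Section 5 shows that the theorem is false if (b) or (c) is deleted.

Let $\mu$ be the largest of all the tuning parameters $\kappa_i,\varsigma_j,\lambda_{ij}\ge0$, and let $\lambda=\min_{i,j}\lambda_{ij}$.

**Assumption T.** $\mu\to0$ and $\sqrt n\,\lambda\to\infty$. The tuning parameters may depend on the data, in which case these limits are in probability.

This is weaker than the condition in [5], which also requires $\sqrt n\,\kappa_i\to\infty$ and $\sqrt n\,\varsigma_j\to\infty$.

For a $p\times p$ matrix $M$, put

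$$K_n(M)=(n^{-1}X_1^\tau X_1\otimes Z_1^\tau MZ_1)_{SS},\qquad K(M)=(R_{11}\otimes Z_1^\tau MZ_1)_{SS}.$$

By Assumption A(a), $K_n(M_n)\to_pK(M)$ if $M_n\to_pM$, and $K(M)>0$ if $M>0$.

**Theorem 2.1 (Oracle property).** *Under Assumptions A and T, $\Theta_I^\circ$ is a root-$n$ consistent local minimizer of $\mathcal L_I$. Every root-$n$ consistent local minimizer $\hat\Theta$ of $\mathcal L_I$ equals $\Theta^\circ_I$ with probability tending to one, and has the following properties.*

*(i) (Sparsity) With probability tending to one, the nonzero entries of $\hat\Theta$ are exactly those indexed by $S$.*

*(ii) (Asymptotic normality) $\sqrt n(\hat\Theta_S-\Theta_S)\to_dN_{d_0}(0,\Omega)$, where $\Omega=K(I)^{-1}K(\Sigma)K(I)^{-1}$. If $\Omega$ is nonsingular, as it is when $\Sigma>0$, then*

$$\sqrt n\,\Omega_n^{-1/2}(\hat\Theta_S-\Theta_S)\to_dN_{d_0}(0,I),\qquad \Omega_n=K_n(I)^{-1}K_n(\hat\Sigma)K_n(I)^{-1},$$

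*with $\hat\Sigma$ as in (3.1). The same holds with $\Sigma$ in place of $\hat\Sigma$.*

Part (i) covers the zero rows, the zero columns and the zeros inside the active block. The limit has dimension $d_0$, the length of $\Theta_S$, which corrects the dimension printed in [5].

## 3. Estimation of the error covariance matrix

Given an estimator $\hat\Theta$, let

$$\hat\Sigma=n^{-1}(Y-X\hat\Theta Z^\tau)^\tau(Y-X\hat\Theta Z^\tau). \tag{3.1}$$

**Theorem 3.1.** *Under Assumption A(b), if $\|\hat\Theta-\Theta\|=O_p(n^{-1/2})$, then $\hat\Sigma=n^{-1}\varepsilon^\tau\varepsilon+O_p(n^{-1})$. In particular, $\hat\Sigma\to_p\Sigma$.*

This is the standard residual expansion, also used in [5]. We need only consistency, so the fourth moment assumption of [5, Theorem 4.2] can be dropped.

## 4. Oracle property of weighted least squares with group SCAD penalty

Suppose that $\Sigma>0$, and compute $\hat\Sigma$ from any root-$n$ consistent estimator, for instance that of Theorem 2.1. The weighted criterion is (2.1) with $W=\hat\Sigma^{-1}$ and its own tuning parameters. Quantities that exist only with probability tending to one, such as $\hat\Sigma^{-1}$, may be defined arbitrarily on the exceptional event.

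**Theorem 4.1 (Oracle property).** *Let $\Sigma>0$, let Assumption A hold, and let the tuning parameters of $\mathcal L_{\hat\Sigma^{-1}}$ satisfy Assumption T. Then $\Theta^\circ_{\hat\Sigma^{-1}}$ is a root-$n$ consistent local minimizer of $\mathcal L_{\hat\Sigma^{-1}}$. Every root-$n$ consistent local minimizer $\hat\Theta^w$ equals it with probability tending to one, and has the following properties.*

*(i) (Sparsity) With probability tending to one, the nonzero entries of $\hat\Theta^w$ are exactly those indexed by $S$.*

*(ii) (Asymptotic normality) With $\Omega_n^w$ equal to either $K_n(\hat\Sigma^{-1})^{-1}$ or $K_n(\Sigma^{-1})^{-1}$,*

$$\sqrt n\,(\Omega_n^w)^{-1/2}(\hat\Theta^w_S-\Theta_S)\to_dN_{d_0}(0,I).$$

Neither oracle theorem requires $X$ or $Z$ to have full column rank. For a nondegenerate design they also describe the global minimizer, as Huang and Xie [7] showed for ordinary SCAD regression.

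**Corollary 4.2.** *In Theorem 2.1 or 4.1, suppose in addition that $Z^\tau Z>0$ and that the smallest eigenvalue of $n^{-1}X^\tau X$ is bounded away from zero for large $n$. Then, with probability tending to one, the oracle estimator is the unique global minimizer of the corresponding criterion.*

## 5. Two examples on the design conditions

In both examples $p=q=1$, $Z=1$, and every tuning parameter equals $\zeta=n^{-1/4}$. Assumptions A(a) and T hold in both.

**Example 5.1 (Sparsity can fail without A(b)).** Let $X=(\mathbf 1_n,\,nv)$, where $v$ is a unit vector orthogonal to $\mathbf 1_n$, so that A(c) holds. Take $\Theta=(1,0)^\tau$ and standard normal errors. Let $\bar Y$ be the mean response and $\eta=v^\tau\varepsilon\sim N(0,1)$. On the open set $\{|t_1|>a\zeta,\ |t_2|<\zeta\}$,

$$\mathcal L_I(T)=\text{const}+\tfrac n2(t_1-\bar Y)^2+\tfrac12(nt_2-\eta)^2+2\zeta|nt_2|.$$

The right side is minimized by $\hat t_1=\bar Y$ and $\hat t_2=n^{-1}\operatorname{sign}(\eta)(|\eta|-2\zeta)_+$. This point lies in the open set with probability tending to one, and is a root-$n$ consistent local minimizer. Yet $\Pr(\hat t_2\neq0)\to1$.

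**Example 5.2 (Normality can fail without A(c)).** Let $X=(\sqrt n,0,\dots,0)^\tau$, so that A(b) holds. Take $\Theta=1$ and errors equal to $\pm1$ with equal probability. For large $n$, the penalty is constant near the least squares estimator $\hat\Theta=1+\varepsilon_1/\sqrt n$, which is therefore a root-$n$ consistent local minimizer. But $\sqrt n(\hat\Theta-\Theta)=\varepsilon_1$ is not asymptotically normal.

## 6. Concluding remarks

Under Assumptions A and T, both oracle theorems of [5] follow from the monotonicity of the criterion along rays from the oracle estimator. The argument also shows why the three overlapping levels of the penalty cause no difficulty. The entrywise terms dominate the linear part of the loss, and the row and column terms merely have to be nondecreasing along each ray.

We have not treated the selection of tuning parameters by BIC [5, Theorem 5.1], or convergence rates for tuning parameters outside Assumption T.

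## Appendix

We begin with a deterministic lemma, which contains the whole analysis of the penalty needed for the oracle theorems. For $W>0$ with $K_n(W)>0$, write $\Theta^\circ=\Theta_W^\circ$ and

$$H=n^{-1}X^\tau X\otimes Z^\tau WZ,\qquad G=(g_{ij})=n^{-1}X^\tau(Y-X\Theta^\circ Z^\tau)WZ.$$

Then $H\ge0$ and $H_{SS}=K_n(W)>0$. The normal equations for $\Theta^\circ$ read $G_S=0$.

**Lemma A.1.** *Suppose that*

$$\|G\|<\lambda\qquad\text{and}\qquad\min_{(i,j)\in S}|\theta^\circ_{ij}|\ge a\mu+\lambda. \tag{A.1}$$

*Then $s\mapsto\mathcal L_W(\Theta^\circ+sU)$ is strictly increasing on $[0,1]$ whenever $0<\|U\|\le\lambda$. Hence $\Theta^\circ$ is a strict local minimizer of $\mathcal L_W$, and there is no other local minimizer within distance $\lambda$ of it.*

**Proof.** Follow each row, column and entry of $\Theta^\circ+sU$ for $0\le s\le1$. If it meets $S$, its norm stays at least $a\mu$, so its penalty is constant. If it misses $S$, its norm is proportional to $s$, so its penalty is nondecreasing. For an entry outside $S$ the penalty is exactly $s\lambda_{ij}|u_{ij}|$, because $s|u_{ij}|\le\lambda\le\lambda_{ij}$. Expanding the square in $Q_W$ and using $G_S=0$, we get

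$$\frac1n\mathcal L_W(\Theta^\circ+sU)=s\sum_{(i,j)\notin S}\big(\lambda_{ij}|u_{ij}|-g_{ij}u_{ij}\big)+\frac{s^2}{2}\operatorname{vec}(U)^\tau H\operatorname{vec}(U)+\varphi(s) \tag{A.2}$$

with $\varphi$ nondecreasing. Since $|g_{ij}|<\lambda_{ij}$ and $H\ge0$, the coefficients of $s$ and $s^2$ are nonnegative. The first is positive unless $U$ vanishes off $S$, and in that case the second is $U_S^\tau H_{SS}U_S/2>0$. This proves strict monotonicity.

Comparing $s=0$ with $s=1$ shows that $\Theta^\circ$ is a strict local minimizer. Letting $s\uparrow1$ shows that $\Theta^\circ+U$ is not a local minimizer. $\square$

The second lemma is classical least squares theory and does not involve the penalty. It uses the Lindeberg–Feller theorem [13, Proposition 2.27]: if for each $n$ the random vectors $\xi_{n1},\dots,\xi_{nn}$ are independent and centered, $\sum_k\operatorname{Cov}(\xi_{nk})\to V$, and $\sum_kE[\|\xi_{nk}\|^2\mathbf 1\{\|\xi_{nk}\|>\delta\}]\to0$ for every $\delta>0$, then $\sum_k\xi_{nk}\to_dN(0,V)$.

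**Lemma A.2.** *Let Assumption A hold, and let $W=W_n$ be symmetric, possibly random, with $W_n\to_pW_0$ for a nonrandom $W_0>0$. Then $\Theta^\circ-\Theta$ and $G$ are $O_p(n^{-1/2})$, and*

$$\sqrt n(\Theta^\circ_S-\Theta_S)\to_dN_{d_0}\big(0,\;K(W_0)^{-1}K(W_0\Sigma W_0)K(W_0)^{-1}\big). \tag{A.3}$$

**Proof.** We have $H=O_p(1)$ and $H_{SS}\to_pK(W_0)>0$. Since $E\|X^\tau\varepsilon\|^2=\operatorname{tr}(X^\tau X)\operatorname{tr}(\Sigma)=O(n)$, the vector $b=n^{-1}\operatorname{vec}(X^\tau\varepsilon W_nZ)$ is $O_p(n^{-1/2})$. By (1.1) and $G_S=0$,

$$\operatorname{vec}(G)=b-H\operatorname{vec}(\Theta^\circ-\Theta),\qquad \Theta^\circ_S-\Theta_S=H_{SS}^{-1}b_S,$$

which gives both rates.

The covariance matrices of $\xi_{nk}=n^{-1/2}x_k\otimes\varepsilon_k$ sum to $n^{-1}X_1^\tau X_1\otimes\Sigma$. Their Lindeberg sum is at most

$$n^{-1}\operatorname{tr}(X_1^\tau X_1)\,E\big[\|\varepsilon_1\|^2\mathbf 1\{h_n\|\varepsilon_1\|>\delta\}\big],$$

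which tends to zero by dominated convergence. Thus $\sum_k\xi_{nk}\to_dN(0,R_{11}\otimes\Sigma)$. Since $\sqrt n\,b_S$ is the $S$-subvector of $(I_{m_0}\otimes Z_1^\tau W_n)\sum_k\xi_{nk}$, Slutsky's theorem gives (A.3). $\square$

**Proof of Theorem 3.1.** Put $\Delta=(\hat\Theta-\Theta)Z^\tau=O_p(n^{-1/2})$. As above, A(b) gives $n^{-1}X^\tau\varepsilon=O_p(n^{-1/2})$. Hence

$$\hat\Sigma-n^{-1}\varepsilon^\tau\varepsilon=n^{-1}\big(\Delta^\tau X^\tau X\Delta-\Delta^\tau X^\tau\varepsilon-\varepsilon^\tau X\Delta\big)=O_p(n^{-1}).$$

The law of large numbers gives $n^{-1}\varepsilon^\tau\varepsilon\to_p\Sigma$. $\square$

**Proof of Theorems 2.1 and 4.1.** For Theorem 2.1 take $W_n=W_0=I$. For Theorem 4.1 take $W_n=\hat\Sigma^{-1}$, which converges in probability to $W_0=\Sigma^{-1}$ by Theorem 3.1.

By Lemma A.2 and Assumption T, we have $\|G\|/\lambda\to_p0$, $a\mu+\lambda\to_p0$ and $\min_S|\theta^\circ_{ij}|\to_p\min_S|\theta_{ij}|>0$. So (A.1) holds with probability tending to one, and $\Theta^\circ$ is a root-$n$ consistent local minimizer by Lemma A.1.

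Any root-$n$ consistent local minimizer is at distance $O_p(n^{-1/2})=o_p(\lambda)$ from $\Theta^\circ$. By the same lemma, it equals $\Theta^\circ$ with probability tending to one. This proves (i), since $\Theta^\circ$ has support exactly $S$ under (A.1), and it transfers the limit (A.3) to the local minimizer.

The covariance matrix in (A.3) is $\Omega$ when $W_0=I$, and $K(\Sigma^{-1})^{-1}$ when $W_0=\Sigma^{-1}$. By Theorem 3.1, these are the limits in probability of $\Omega_n$ and $\Omega_n^w$. Slutsky's theorem gives (ii). $\square$

**Proof of Corollary 4.2.** We compare with the true value, as in [7]. For some constant $c>0$, we have $H\ge cI$ with probability tending to one. On this event the criterion is continuous and coercive, so a global minimizer exists. Every global minimizer $T$ satisfies $\mathcal L_W(T)\le\mathcal L_W(\Theta)$, and therefore

$$\tfrac c2\|T-\Theta\|^2-\|b\|\,\|T-\Theta\|\le P(\Theta)-P(T), \tag{A.4}$$

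with $b$ as in the proof of Lemma A.2. The right side is at most $(m+q+mq)(a+1)\mu^2/2$, so $\|T-\Theta\|=o_p(1)$ uniformly over the global minimizers.

Hence, with probability tending to one, each penalty term that meets $S$ has the same value at $T$ and at $\Theta$. The other terms vanish at $\Theta$. The right side of (A.4) is then nonpositive, so $\|T-\Theta\|\le2\|b\|/c=O_p(n^{-1/2})$. Thus, with probability tending to one, all global minimizers lie within distance $\lambda$ of $\Theta^\circ$, and they equal $\Theta^\circ$ by Lemma A.1. $\square$
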